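# Global convergence of randomly relaxed alternating schemes to local minimizers in the TT format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theory of the alternating linear scheme (ALS) in the tensor train (TT) format rests on three hypotheses: the starting point is close to a minimizer, this minimizer has full TT rank, and the Hessian degenerates only along the scaling orbit. We remove all three for generic data, provided that each ALS correction is multiplied by an independent random factor, which may be arbitrarily close to one. Let $J$ be strongly convex and $C^2$. For almost every linear term added to $J$ and almost every starting point, the iterates almost surely converge linearly to a strict local minimizer of full TT rank at which the Hessian condition holds. The linear term can be restricted to the span of polynomially many random rank-one tensors. The main step is to exclude a loss of rank in the limit, from every starting point of full rank. Without the random factors this statement fails on an open set of least squares problems. We obtain corresponding convergence results for the Tucker and hierarchical formats and for randomly relaxed one-site DMRG with a generic symmetric matrix.

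**Key words.** ALS, DMRG, global convergence, nonlinear SOR, random relaxation, tensor train

**AMS subject classifications.** 15A69, 65K10, 90C26

## 1. Introduction

The TT format [12] represents a tensor of order $d$ by $d$ components of order three. The simplest way to minimize a functional $J$ in this format is to optimize one component at a time. This is the alternating linear scheme of [6], which for eigenvalue problems is the one-site DMRG algorithm. In practice it is started at random and usually converges at a linear rate.

Rohwedder and Uschmajew [15] explained the final phase of this behaviour. They proved linear convergence near a local minimizer of full TT rank, under the assumption, called (MA), that the kernel of the Hessian in parameter space comes only from the nonuniqueness of the representation. They verified (MA) under smallness conditions on the approximation error, and named its verification in general as the major remaining task. Their theory does not say whether the iteration ever comes close to such a point.

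The local analysis was refined in [13] and extended to overrelaxation in [14]. For rank-one approximation the iterates converge globally [16, 18], and linearly for almost every tensor [8]. For higher ranks, the global results known to us either assume uniform bounds on the conditioning of the subproblems [4] or add proximal terms [19]. They yield stationarity in parameter space, which is a weak property at a point of deficient rank.

The obstacle is that the manifold of tensors of fixed rank is not closed. Near its boundary, a tiny correction of one component can rotate the search spaces of the other components by a large angle. A sweep may therefore make almost no progress although the Riemannian gradient is large. We show in Section 3.4 that this can go on forever, for an open set of data. A related difficulty for gradient methods on matrices of bounded rank is studied in [11].

In this paper we multiply each correction by a random number, drawn for instance from $[1-\varepsilon,1]$ with arbitrarily small $\varepsilon>0$. The subproblems, their order and the ranks are unchanged, and no regularization is used. We prove that for almost all data and starting points this scheme almost surely converges linearly to a strict local minimizer of full rank which satisfies (MA). The factors may even tend slowly to one, and then the rate bound of [15] is recovered.

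The proof uses the product $\Delta$ of the squared nonzero singular values of all unfoldings. This polynomial is a common denominator of the projectors onto the search spaces. A polynomial is unlikely to drop by a large factor in a step of random length. Hence a sweep which is short compared with the gradient must typically increase $\Delta$ by a large factor. Since $\Delta$ is bounded, this cannot happen too often.

The other ingredients have well-known origins. The polynomial estimate is of Cartan–Remez type, and our nondegeneracy condition comes from stratified Morse theory [5]. The avoidance of saddle points follows the pattern of [10]. Random step sizes were used in [3] to escape from saddle points in coordinate gradient descent.

Section 2 collects facts about the TT format. Section 3 contains the gradient estimate (Theorem 3.3), the convergence theorem under a nondegeneracy assumption (Theorem 3.6), and the counterexample. In Section 4 we show that the assumption is generic and obtain the main result (Theorem 4.3). Other formats and eigenvalue problems are treated in Section 5.

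## 2. The TT tensor format

### 2.1. Tensors of fixed TT rank

Let $\mathbb V=\mathbb R^{n_1\times\dots\times n_d}$ carry the Frobenius norm. Fix $\mathbf r=(r_1,\dots,r_{d-1})$ and put $r_0=r_d=1$. For $\mathbf U=(\mathbf U_1,\dots,\mathbf U_d)$ with $\mathbf U_i\in\mathbb R^{r_{i-1}\times n_i\times r_i}$, the tensor $\mathbf X=\tau(\mathbf U)$ has the entries
$$\mathbf X(x_1,\dots,x_d)=U_1(x_1)\cdots U_d(x_d).$$
Its $k$-th unfolding factorizes as $\mathbf X^{\langle k\rangle}=\mathbf U^{\le k}\mathbf U^{>k}$. Here $\mathbf U^{\le k}$ has $r_k$ columns and is formed from the first $k$ components, and $\mathbf U^{>k}$ is formed from the others.

Let $\mathcal T_{\le\mathbf r}$ be the image of $\tau$, and let $\mathcal T_{\mathbf r}$ be its relatively open subset on which $\operatorname{rank}\mathbf X^{\langle k\rangle}=r_k$ for all $k$. We assume $\mathcal T_{\mathbf r}\ne\emptyset$ and put $\mathcal U=\tau^{-1}(\mathcal T_{\mathbf r})$. It is known [7, 15, 17] that $\mathcal T_{\mathbf r}$ is an embedded submanifold of dimension
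$$D=\sum_{i=1}^d r_{i-1}n_ir_i-\sum_{k=1}^{d-1}r_k^2,$$
and that $\tau:\mathcal U\to\mathcal T_{\mathbf r}$ is a submersion whose fibres are the scaling orbits. With $j=J\circ\tau$, the main assumption of [15] at a local minimizer $\mathbf U^*\in\mathcal U$ therefore reads
$$\ker j''(\mathbf U^*)=\ker\tau'(\mathbf U^*).\tag{MA}$$

### 2.2. Search spaces

For $\mathbf U\in\mathcal U$ the linear map
$$P_{\mathbf U,i}:\mathbf V\mapsto\tau(\mathbf U_1,\dots,\mathbf U_{i-1},\mathbf V,\mathbf U_{i+1},\dots,\mathbf U_d)$$
is injective. Its range is
$$S_i(\mathbf X)=\operatorname{ran}\mathbf U^{\le i-1}\otimes\mathbb R^{n_i}\otimes\operatorname{ran}(\mathbf U^{>i})^T,$$
where $\mathbf U^{\le0}=\mathbf U^{>d}=1$. This space contains $\mathbf X=\tau(\mathbf U)$ and depends only on $\mathbf X$. The tangent space of $\mathcal T_{\mathbf r}$ is $T_{\mathbf X}=\sum_iS_i(\mathbf X)$. We denote the orthogonal projectors onto $S_i(\mathbf X)$ and $T_{\mathbf X}$ by $\Pi_i(\mathbf X)$ and $\Pi(\mathbf X)$. They are smooth on $\mathcal T_{\mathbf r}$. The next lemma is a consequence of the usual gauge decomposition [7].

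**Lemma 2.1.** *For all $\mathbf X\in\mathcal T_{\mathbf r}$ and $\mathbf G\in\mathbb V$ we have $\|\Pi(\mathbf X)\mathbf G\|^2\le\sum_i\|\Pi_i(\mathbf X)\mathbf G\|^2$.*

*Proof.* For $i<d$ let $L_i=\operatorname{ran}\mathbf U^{\le i}\otimes\mathbb R^{n_{i+1}\cdots n_d}$ and $T_i=S_i\cap L_i^\perp$, and let $T_d=S_d$. For $i<d$, the space $S_i$ is the sum of $T_i$ and $\operatorname{ran}\mathbf U^{\le i}\otimes\operatorname{ran}(\mathbf U^{>i})^T\subseteq S_{i+1}$. Hence the $T_i$ span $T_{\mathbf X}$. They are mutually orthogonal because $S_k\subseteq L_i$ for $k>i$. The claim follows from $T_i\subseteq S_i$. ∎

### 2.3. A common denominator

Define
$$\Delta(\mathbf U)=\prod_{k=1}^{d-1}\det\big((\mathbf U^{\le k})^T\mathbf U^{\le k}\big)\det\big(\mathbf U^{>k}(\mathbf U^{>k})^T\big),\qquad\kappa=2\sum_{k=1}^{d-1}r_k.$$

**Lemma 2.2.**

(i) *We have $0\le\Delta(\mathbf U)\le\|\tau(\mathbf U)\|^\kappa$, and $\Delta(\mathbf U)>0$ if and only if $\mathbf U\in\mathcal U$.*

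(ii) *The maps $\Delta(\mathbf U)$ and $\Delta(\mathbf U)\Pi_i(\tau(\mathbf U))$ are given by polynomials of degree at most $\kappa$ in each component of $\mathbf U$.*

*Proof.* The $k$-th pair of determinants equals the product of the squares of the first $r_k$ singular values of $\mathbf X^{\langle k\rangle}$. This gives (i).

Each component enters exactly one determinant of the $k$-th pair, with degree $2r_k$. If a matrix $M$ has $r$ independent columns, then $\det(M^TM)$ times the projector onto its range equals $M\operatorname{adj}(M^TM)M^T$, which has degree $2r$ in $M$. Apply this to $\mathbf U^{\le i-1}$ and $(\mathbf U^{>i})^T$ to obtain (ii). ∎

## 3. The global convergence of the randomly relaxed scheme

### 3.1. The algorithm

Throughout, $J:\mathbb V\to\mathbb R$ is $C^2$ and satisfies $J''\ge\alpha I$ for some $\alpha>0$. A sweep is a fixed list $(i_1,\dots,i_m)$ in which every index $1,\dots,d$ occurs. This includes the one-way and the back-and-forth sweeps of [15].

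We fix intervals $I_n\subseteq[\omega_-,\omega_+]$ of length $\varepsilon_n>0$ such that
$$0<\omega_-<\omega_+\le1,\qquad\log(1/\varepsilon_n)=o(\log n).\tag{3.1}$$
If $J$ is quadratic, we allow any $\omega_+<2$. Examples are $I_n=[1-\varepsilon_n,1]$ with constant $\varepsilon_n\in(0,1)$ or with $\varepsilon_n=1/\log(n+3)$.

**Algorithm 1** (TT-ALS with random relaxation). Start from $\mathbf U^{(0)}\in\mathcal U$. In sweep $n=0,1,2,\dots$, do the following for $i=i_1,\dots,i_m$.

1. Compute $\hat{\mathbf U}_i=\operatorname{argmin}_{\mathbf V}J(P_{\mathbf U,i}\mathbf V)$.
2. Draw $\omega$ uniformly from $I_n$, independently of all earlier choices.
3. Replace $\mathbf U_i$ by $\mathbf U_i+\omega(\hat{\mathbf U}_i-\mathbf U_i)$.

After a micro-step, $\Delta$ is a polynomial in $\omega$ which does not vanish at $\omega=0$. Hence almost surely all iterates lie in $\mathcal U$. In terms of tensors, a micro-step is
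$$\mathbf X^+=\mathbf X+\omega(\hat{\mathbf X}-\mathbf X),\qquad\hat{\mathbf X}=\operatorname{argmin}\{J(\mathbf Z):\mathbf Z\in S_i(\mathbf X)\}.\tag{3.2}$$
The usual QR orthogonalizations can therefore be inserted without changing the sequence of tensors.

Strong convexity gives $J(\mathbf X)-J(\hat{\mathbf X})\ge\frac\alpha2\|\hat{\mathbf X}-\mathbf X\|^2$. For $\omega\le1$ the relaxed step achieves at least the fraction $\omega$ of this decrease, by convexity. For quadratic $J$ it achieves the fraction $\omega(2-\omega)$.

Let $\mathbf X^{(n)}=\tau(\mathbf U^{(n)})$ be the iterate at the beginning of sweep $n$, and let $s_n$ be the sum of the $m$ norms $\|\hat{\mathbf X}-\mathbf X\|$ in this sweep. Then
$$J(\mathbf X^{(n)})-J(\mathbf X^{(n+1)})\ge c_0s_n^2,\qquad c_0=\frac{\alpha\,\omega_-\min\{1,2-\omega_+\}}{2m}.\tag{3.3}$$
In particular, $\sum_ns_n^2\le\Sigma:=(J(\mathbf X^{(0)})-\min J)/c_0$.

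All tensors in (3.2) lie in the compact convex set $\{J\le J(\mathbf X^{(0)})\}$. Let $\beta$ be a bound for $\|J''\|$ on this set. Since $\nabla J(\hat{\mathbf X})\perp S_i(\mathbf X)$, we have
$$\|\Pi_i(\mathbf X)\nabla J(\mathbf X)\|\le\beta\|\hat{\mathbf X}-\mathbf X\|.\tag{3.4}$$

### 3.2. A gradient estimate without bounds on singular values

Write
$$\gamma(\mathbf X)=\|\Pi(\mathbf X)\nabla J(\mathbf X)\|,\qquad\gamma_n=\gamma(\mathbf X^{(n)}),\qquad\Delta_n=\Delta(\mathbf U^{(n)}).$$
Thus $\gamma$ is the norm of the Riemannian gradient. If $\gamma_n=0$, the iteration is constant from then on.

**Lemma 3.1.** *Let $p$ be a polynomial in one real variable, of degree at most $k$, with values in a Euclidean space and with $p(0)\ne0$. Let $\omega$ be uniform on an interval of length $\varepsilon$ in $[0,2]$. Then $\xi=\log^+(\|p(0)\|/\|p(\omega)\|)$ satisfies*
$$(\mathbb E\,\xi^2)^{1/2}\le k\log(25/\varepsilon).$$

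*Proof.* Factorize $\langle p(\omega),p(0)\rangle/\|p(0)\|^2=\prod_\nu(1-\omega/z_\nu)$, with at most $k$ complex roots $z_\nu$. Then
$$\frac{\|p(0)\|}{\|p(\omega)\|}\le\prod_\nu\frac{|z_\nu|}{|z_\nu-\omega|}\le\prod_\nu\Big(1+\frac2{|z_\nu-\omega|}\Big).$$
For $w>0$ we have $\mathbb P(|z_\nu-\omega|\le\varepsilon w/2)\le w$. So the logarithm of each factor is stochastically dominated by
$$\log\big(1+4/(\varepsilon W)\big)\le\log(6/\varepsilon)+\log(1/W),$$
with $W$ uniform on $(0,1)$. Its $L^2$ norm is thus at most $\log(6/\varepsilon)+\sqrt2\le\log(25/\varepsilon)$. Sum over $\nu$. ∎

The next lemma is the central step.

**Lemma 3.2.** *There are random variables $\eta_n\ge0$, determined by the sweeps $0,\dots,n$, such that almost surely*
$$\gamma_n\le2\beta\sqrt d\;s_n\,e^{\eta_n}\,\frac{\Delta_{n+1}}{\Delta_n}.\tag{3.5}$$
*Conditionally on the earlier sweeps, the $L^2$ norm of $\eta_n$ is at most $m\kappa\log(25/\varepsilon_n)$.*

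*Proof.* Condition on the earlier sweeps. If $\gamma_n=0$, take $\eta_n=0$. Otherwise let $\mathbf U^{[0]}=\mathbf U^{(n)},\dots,\mathbf U^{[m]}=\mathbf U^{(n+1)}$ be the micro-iterates, with tensors $\mathbf X^{[k]}$, and put $\mathbf G=\nabla J(\mathbf X^{[0]})$.

By Lemma 2.1 there is an index $i$ with $\|\Pi_i(\mathbf X^{[0]})\mathbf G\|\ge\gamma_n/\sqrt d$. Take the smallest one, and let $l+1$ be its first position in the sweep. Both $i$ and $l$ are known before the sweep begins. By (3.4) and $\omega\le2$,
$$\|\Pi_i(\mathbf X^{[l]})\mathbf G\|\le\|\Pi_i(\mathbf X^{[l]})\nabla J(\mathbf X^{[l]})\|+\beta\|\mathbf X^{[l]}-\mathbf X^{[0]}\|\le2\beta s_n.$$

With $\mathbf G$ held fixed, consider the polynomial $\Psi(\mathbf U)=\Delta(\mathbf U)\Pi_i(\tau(\mathbf U))\mathbf G$. Define
$$\xi_k=\log^+\frac{\|\Psi(\mathbf U^{[k-1]})\|}{\|\Psi(\mathbf U^{[k]})\|}\quad(k\le l),\qquad\xi_k=\log^+\frac{\Delta(\mathbf U^{[k-1]})}{\Delta(\mathbf U^{[k]})}\quad(k>l).$$
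Given everything before the $k$-th micro-step, this step moves one component along a fixed line, with random parameter $\omega$. By Lemmas 2.2 and 3.1, inductively, $\xi_k$ is almost surely finite and has conditional $L^2$ norm at most $\kappa\log(25/\varepsilon_n)$. Hence $\eta_n=\xi_1+\dots+\xi_m$ obeys the stated bound. Finally,
$$\frac{\gamma_n\Delta_n}{\sqrt d}\le\|\Psi(\mathbf U^{[0]})\|\le e^{\xi_1+\dots+\xi_l}\,\Delta(\mathbf U^{[l]})\,\|\Pi_i(\mathbf X^{[l]})\mathbf G\|\le e^{\eta_n}\Delta_{n+1}\,2\beta s_n.\qquad∎$$

**Theorem 3.3.** *For every $\mathbf U^{(0)}\in\mathcal U$, almost surely*
$$\min_{n<N}\gamma_n\le N^{-1/2+o(1)}\qquad(N\to\infty).$$
*If $\varepsilon_n=\varepsilon$ is constant, then almost surely*
$$\limsup_{N\to\infty}\sqrt N\min_{n<N}\gamma_n\le2\beta\sqrt{d\Sigma}\,(25/\varepsilon)^{m\kappa}.$$

*Proof.* Let $\ell_N=\frac1N\sum_{n<N}\log(25/\varepsilon_n)$, so that $\ell_N=o(\log N)$. Since $\sum_{n\ge1}\mathbb E\eta_n^2/n^2<\infty$, the strong law for martingale differences gives, almost surely,
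$$\frac1N\sum_{n<N}\eta_n\le m\kappa\ell_N+o(1).$$
Multiply the inequalities (3.5) for $n<N$. The quotients telescope to $\Delta_N/\Delta_0$, which is bounded by Lemma 2.2(i). Therefore
$$\Big(\prod_{n<N}\gamma_n\Big)^{1/N}\le2\beta\sqrt d\,e^{m\kappa\ell_N+o(1)}\Big(\prod_{n<N}s_n\Big)^{1/N}.\tag{3.6}$$
By the inequality of arithmetic and geometric means, the last factor is at most $\sqrt{\Sigma/N}$. ∎

The constant is large, but it does not involve the singular values of the iterates. No genericity has been used so far.

### 3.3. Nondegeneracy assumption and convergence results

**Assumption (ND).**

- (ND1) No sequence $\mathbf X_k\in\mathcal T_{\mathbf r}$ with $\gamma(\mathbf X_k)\to0$ converges to a tensor outside $\mathcal T_{\mathbf r}$.
- (ND2) At every critical point of $J|_{\mathcal T_{\mathbf r}}$, the Hessian of $J|_{\mathcal T_{\mathbf r}}$ is nonsingular.

This is a condition on $J$ alone. It is shown to be generic in Section 4. The next two lemmas hold for fixed relaxation parameters in $[\omega_-,\omega_+]$ and concern iterations which remain in $\mathcal U$.

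**Lemma 3.4.** *Suppose a critical point $\mathbf X^*\in\mathcal T_{\mathbf r}$ with nonsingular Hessian is a cluster point of $(\mathbf X^{(n)})$. Then $\mathbf X^{(n)}\to\mathbf X^*$ r-linearly.*

*Proof.* The numbers $e_n=J(\mathbf X^{(n)})-J(\mathbf X^*)$ decrease to zero. By (3.3), all micro-iterates of sweep $n$ lie within distance $2s_n\le2\sqrt{e_n/c_0}$ of $\mathbf X^{(n)}$.

Near $\mathbf X^*$ the maps $\Pi_i\nabla J$ are Lipschitz continuous. So Lemma 2.1 and (3.4) give $\gamma_n\le Cs_n$ if $n$ is large and $\mathbf X^{(n)}$ lies in a small ball $\mathcal O$ around $\mathbf X^*$. Nonsingularity of the Hessian gives $\|\mathbf X-\mathbf X^*\|\le C\gamma(\mathbf X)$ in $\mathcal O$, and hence $e_n\le C\gamma_n^2$. Together with (3.3), this shows $e_{n+1}\le\vartheta e_n$ for a fixed $\vartheta<1$.

Starting from a large index $n$, the distance travelled while the sequence stays in $\mathcal O$ is thus at most $C\sqrt{e_n}$. Choose $n$ such that both this number and $\|\mathbf X^{(n)}-\mathbf X^*\|$ are small. Then the sequence never leaves $\mathcal O$, and its steps decay geometrically. ∎

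**Lemma 3.5.** *Fix relaxation parameters which are all different from $1$. Let $\mathbf X^*\in\mathcal T_{\mathbf r}$ be a critical point whose Hessian $H$ is nonsingular but not positive definite. Then the starting points in $\mathcal U$ for which $\mathbf X^{(n)}\to\mathbf X^*$ form a Lebesgue null set.*

*Proof.* By the implicit function theorem, the map $\mathbf X\mapsto\hat{\mathbf X}$ in (3.2) is $C^1$. It fixes $\mathbf X^*$ and maps a neighborhood of it into $\mathcal T_{\mathbf r}$. Write its derivative at $\mathbf X^*$ as $I-Q_i$. Since $\hat{\mathbf X}-\mathbf X\in S_i(\mathbf X)$, the range of $Q_i$ lies in $S_i=S_i(\mathbf X^*)$.

We have $S_i(\hat{\mathbf X})=S_i(\mathbf X)$, and so $\Pi_i(\hat{\mathbf X})\nabla J(\hat{\mathbf X})=0$. Differentiation yields $H(h-Q_ih,z)=0$ for all $h\in T_{\mathbf X^*}$ and $z\in S_i$. With $H(h)=H(h,h)$ it follows that
$$H(h-\omega Q_ih)=H(h)-\omega(2-\omega)H(Q_ih).$$
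A neighborhood of $\mathbf X^*$ in the linear space $S_i$ lies in $\mathcal T_{\mathbf r}$. Thus $H$ agrees with $J''(\mathbf X^*)$ on $S_i$ and is positive definite there.

Let $\Phi_{\boldsymbol\omega}$ be the sweep with parameters $\boldsymbol\omega\in[\omega_-,\omega_+]^m$. Its derivative at $\mathbf X^*$ is
$$M_{\boldsymbol\omega}=(I-\omega_mQ_{i_m})\cdots(I-\omega_1Q_{i_1}).$$
We have shown $H(M_{\boldsymbol\omega}h)\le H(h)$. Equality forces $Q_ih=0$ for all $i$. Then $h$ is $H$-orthogonal to $\sum_iS_i=T_{\mathbf X^*}$, so $h=0$. By compactness there is $c>0$ with $H(M_{\boldsymbol\omega}h)\le H(h)-2c\|h\|^2$ for all $\boldsymbol\omega$ and $h$.

Use a chart with values in $T_{\mathbf X^*}$, centered at $\mathbf X^*$ and with derivative the identity there. The derivative of $\Phi_{\boldsymbol\omega}$ is jointly continuous in the point and in $\boldsymbol\omega$. Hence on a small ball $\mathcal O$,
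$$H(\Phi_{\boldsymbol\omega}x-\Phi_{\boldsymbol\omega}y)\le H(x-y)-c\|x-y\|^2\qquad(x,y\in\mathcal O).\tag{3.7}$$

Let $W_n$ be the Borel set of those $x\in\mathcal O$ whose orbit, begun with sweep $n$, stays in $\mathcal O$ and converges to $\mathbf X^*$. For two such orbits, the value of $H$ on their difference decreases to zero. So (3.7) gives $H(x-y)>0$ for distinct $x,y\in W_n$. Choose $h$ with $H(h)<0$. Every line parallel to $h$ meets $W_n$ at most once. Thus $W_n$ is a null set, and so is $\tau^{-1}(W_n)$, because $\tau$ is a submersion.

Finally, $\hat{\mathbf U}_i$ does not depend on $\mathbf U_i$. When the other components are fixed, a micro-step is the invertible affine map $\mathbf U_i\mapsto(1-\omega)\mathbf U_i+\omega\hat{\mathbf U}_i$. By Fubini's theorem, preimages of null sets under micro-steps are null. Every orbit converging to $\mathbf X^*$ satisfies $\mathbf U^{(n)}\in\tau^{-1}(W_n)$ for some $n$, which proves the claim. ∎

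**Theorem 3.6.** *Let $J$ satisfy* (ND).

(i) *For every $\mathbf U^{(0)}\in\mathcal U$, the tensors produced by Algorithm 1 almost surely converge r-linearly to a critical point $\mathbf X^*$ of full TT rank $\mathbf r$.*

(ii) *For almost every $\mathbf U^{(0)}$, the limit is almost surely a strict local minimizer of $J$ on $\mathcal T_{\le\mathbf r}$, and* (MA) *holds at each of its representations.*

(iii) *If in* (ii) *the intervals $I_n$ shrink to the point $1$, then $\limsup_n\|\mathbf X^{(n)}-\mathbf X^*\|^{1/n}$ is at most the spectral radius of the linearized unrelaxed sweep $M_{(1,\dots,1)}$.*

*Proof.* By Theorem 3.3, almost surely $\liminf_n\gamma_n=0$. The iterates are bounded, so a subsequence with $\gamma_n\to0$ converges. By (ND1) its limit lies in $\mathcal T_{\mathbf r}$, and hence it is a critical point. Now (ND2) and Lemma 3.4 give (i).

By (ND2) the critical points are isolated, hence countably many. Almost surely no relaxation parameter equals $1$. Lemma 3.5 and Fubini's theorem show that, for almost every start, the Hessian $H$ at the limit is almost surely positive definite. Since $\mathcal T_{\mathbf r}$ is open in $\mathcal T_{\le\mathbf r}$, the limit is then a strict local minimizer on $\mathcal T_{\le\mathbf r}$. The identity $j''(\mathbf U^*)[\mathbf W,\mathbf W]=H(\tau'(\mathbf U^*)\mathbf W)$ gives (MA).

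For (iii), choose a norm in which $\|M_{(1,\dots,1)}\|$ exceeds the spectral radius by at most $\delta$. In the above chart the errors satisfy $x_{n+1}=M_{(1,\dots,1)}x_n+o(\|x_n\|)$. Let $\delta\to0$. ∎

The spectral radius in (iii) is bounded by the operator norm induced by $H$, which is the rate $q<1$ of [15].

### 3.4. Loss of rank in the unrelaxed scheme

Theorems 3.3 and 3.6(i) are false without the random factors. The example uses the back-and-forth sweep, begun at the middle component.

**Proposition 3.7.** *Let $(n_1,n_2,n_3)=(4,2,4)$, $\mathbf r=(2,2)$ and $J(\mathbf X)=\frac12\|\mathbf X-\mathbf Y\|^2$. Consider the sweep $(2,1,2,3)$ with all $\omega=1$. For every $\mathbf Y$ in a nonempty open set, some starting point produces a sequence in $\mathcal T_{\mathbf r}$ which converges to a rank-one tensor $\mathbf X^*\ne\mathbf Y$.*

Every rank-one direction is feasible at such a limit, so $J$ can be decreased there to first order. By Proposition 4.2 below, (ND) holds for almost all of these $\mathbf Y$, and then $\inf_n\gamma_n>0$.

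*Proof. Step 1: an implicit form of the sweep.* Let $Y_0,Y_1\in\mathbb R^{4\times4}$ be the slices of $\mathbf Y$ along the middle mode. For planes in $\mathbb R^4$ with orthonormal bases $U=(u_0,u_1)$ and $V=(v_0,v_1)$, put
$$K(V)=(Y_0v_0,\,Y_1v_0,\,Y_0v_1,\,Y_1v_1),\qquad L(U)=(Y_0^Tu_0,\,Y_1^Tu_0,\,Y_0^Tu_1,\,Y_1^Tu_1).$$
If $U$ and $V$ are the outer components, the optimal middle component has the slices $U^TY_jV$. Its two unfoldings are $U^TK(V)$ and $V^TL(U)$. The update of the first component then produces the plane $K(V)W$, where $W$ is the row space of $U^TK(V)$. The update of the third component is analogous.

Write $U^\perp$ for a basis of the orthogonal complement of $U$. Consider planes $z_n=(U_n,V_n,W_n,Z_n)$ satisfying
$$\begin{aligned}U_n^TK(V_n)W_n^\perp&=0,&(U_{n+1}^\perp)^TK(V_n)W_n&=0,\\V_n^TL(U_{n+1})Z_n^\perp&=0,&(V_{n+1}^\perp)^TL(U_{n+1})Z_n&=0.\end{aligned}\tag{3.8}$$
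Suppose that the determinants
$$\sigma_n=\det(U_n^TK(V_n)W_n),\qquad\tilde\sigma_n=\det(V_n^TL(U_{n+1})Z_n)$$
are nonzero for $n\ge n_0$. Then $W_n$ and $Z_n$ are the row spaces just described, and $U_{n+1}$ and $V_{n+1}$ are the updated planes. Moreover $U_{n+1}^TK(V_n)$ and $V_{n+1}^TL(U_{n+1})$ have rank two. So for $n>n_0$ the sequence describes an ALS orbit in $\mathcal U$.

*Step 2: linearization at one tensor.* Let $e_0,\dots,e_3$ be the standard basis, $\Lambda=\sqrt{10}$, and
$$Y_0=\Lambda e_0e_0^T+e_3e_1^T+e_1e_2^T,\qquad Y_1=e_3e_0^T+e_0e_3^T+e_2e_1^T+e_1e_3^T.$$
For $U=V=(e_0,e_1)$ we get $K=(\Lambda e_0,e_3,e_3,e_2)$ and $L=(\Lambda e_0,e_3,e_2,e_3)$. Together with $W=\operatorname{span}(e_0,e_1-e_2)$ and $Z=\operatorname{span}(e_0,e_1-e_3)$, this is a constant solution $z^*$ of (3.8).

Parametrize nearby planes as graphs, in particular by
$$\begin{aligned}u_0&=e_0+x_2e_2+x_3e_3,&u_1&=e_1+a_2e_2+a_3e_3,\\v_0&=e_0+y_2e_2+y_3e_3,&v_1&=e_1+b_2e_2+b_3e_3.\end{aligned}$$
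Symmetric orthonormalization changes these bases only to second order. To first order,
$$U^TK=\begin{pmatrix}\Lambda&x_3+y_3&x_3&x_2+b_3\\y_2&a_3+y_3&a_3+b_2&a_2+b_3\end{pmatrix},\qquad V^TL=\begin{pmatrix}\Lambda&x_3+y_3&y_2&a_3+y_3\\x_3&x_2+b_3&a_3+b_2&a_2+b_3\end{pmatrix}.$$

The linearization of (3.8) is a system $A_0\,\delta z_n+A_1\,\delta z_{n+1}=0$ of 16 equations. Eight of them determine the variations of $W_n$ and $Z_n$: the first rows of the two left equations and the second columns of the two right equations. With $h=\Lambda^{-2}=0.1$ and primes for the index $n+1$, the other eight become
$$\begin{aligned}a_2+b_3&=0,&2a_3+y_3+b_2&=0,&x_2'&=h(x_2+b_3),&x_3'&=h(2x_3+y_3),\\a_3'+b_2&=0,&x_2'+a_2'+2b_3&=0,&y_2'&=hy_2,&y_3'&=h(x_3'+a_3'+2y_3).\end{aligned}$$
This system splits into the groups $\{y_2\}$, $\{x_3,y_3,a_3,b_2\}$ and $\{x_2,a_2,b_3\}$. Accordingly, $\det(A_0+\lambda A_1)$ is a nonzero multiple of
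$$(\lambda-0.1)\,(\lambda^3-2.51\lambda^2+0.88\lambda-0.08)\,(\lambda^2-2.2\lambda+0.2).$$
The cubic has one root in each of $(0.1,0.2)$, $(0.2,0.3)$ and $(2,3)$; call the first $\rho_1$. The quadratic has the roots $1.1\pm\sqrt{1.01}$; call the smaller one $\rho_2\approx0.095$. With $\mu=0.05$ we have $\rho_1^2<\mu<\rho_2<\rho_1$. There is no root at $\lambda=1$ or on $|\lambda|=\mu$.

Let $\zeta_1,\zeta_2$ be null vectors belonging to $\rho_1,\rho_2$. The linear parts of $\sigma_n$ and $\tilde\sigma_n$ are nonzero multiples of $y_3-b_2$ and $x_2'-a_2'$. On the solutions $\rho_1^n\zeta_1$ and $\rho_2^n\zeta_2$, respectively,
$$y_3-b_2=2(\rho_1-1)a_3\ne0,\qquad x_2'-a_2'=\frac{2\rho_2(1-\rho_2)}{2-\rho_2}\,x_2\ne0.\tag{3.9}$$

*Step 3: nearby tensors.* Since $A_0+A_1$ is invertible, the constant solution $z^*$ persists under small changes of $\mathbf Y$. So do the simple real roots $\rho_1,\rho_2$, their inequalities, the invertibility on $|\lambda|=\mu$, and the nonvanishing of the two linear parts in (3.9).

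We claim that the middle component $C_j=U^TY_jV$ at $z^*$ still represents a rank-one tensor. Make $C_0$ diagonal by a row and a column operation close to the identity. These operations change $W$ and $Z$ only slightly. The second rows of the two unfoldings are then
$$\big(0,\,C_1(1,0),\,C_0(1,1),\,C_1(1,1)\big),\qquad\big(0,\,C_1(0,1),\,C_0(1,1),\,C_1(1,1)\big).$$
By (3.8), they are multiples of vectors close to $(0,1,-1,0)$ and $(0,1,0,-1)$, respectively. They share their last two entries, so both vanish. This proves the claim. In particular, both determinants vanish at $z^*$.

*Step 4: the orbit.* Consider sequences $(\xi_n)_{n\ge0}$ with the norm $\sup_n\mu^{-n}\|\xi_n\|$. The operator $(\xi_n)\mapsto(A_0\xi_n+A_1\xi_{n+1})$ has a bounded right inverse. It is obtained by extending the right-hand side by zero to $n<0$ and convolving with the Laurent coefficients of $(A_0+\lambda A_1)^{-1}$ on $|\lambda|=\mu$.

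Insert
$$z_n=z^*+t(\rho_1^n\zeta_1+\rho_2^n\zeta_2)+\xi_n$$
into (3.8). Since $\rho_1^2<\mu$, the nonlinear remainder has norm $O((t+\|\xi\|)^2)$ and Lipschitz constant $O(t+\|\xi\|)$ in $\xi$. For small $t>0$ the contraction principle gives a solution.

Both $\sigma_n$ and $\tilde\sigma_n$ then have the form $c_1\rho_1^n+c_2\rho_2^n+O(\mu^n)$, with $(c_1,c_2)\ne0$ by (3.9). Hence they are nonzero for large $n$. By Steps 1 and 3, a tail of the sequence is an ALS orbit with a rank-one limit. The tensor $\mathbf Y$ does not have rank one. ∎

## 4. Genericity of the nondegeneracy assumption

For $\mathbf B\in\mathbb V$ put $J_{\mathbf B}=J-\langle\mathbf B,\cdot\rangle$. A dense random tensor cannot be stored when $d$ is large, so we also allow $\mathbf B$ to vary in a small subspace.

Let $\mathcal N$ be the closure of the graph $\{(\mathbf X,\Pi(\mathbf X)):\mathbf X\in\mathcal T_{\mathbf r}\}$. Its elements are pairs $(\mathbf X,\Pi)$ in which $\Pi$ is an orthogonal projector of rank $D$. For a nonempty semialgebraic set $S$ one has $\dim(\overline S\setminus S)<\dim S$ [2, Proposition 2.8.13]. The graph is semialgebraic of dimension $D$. Hence $\dim\mathcal N=D$, and
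$$\mathcal N_0=\{(\mathbf X,\Pi)\in\mathcal N:\mathbf X\notin\mathcal T_{\mathbf r}\}$$
has dimension less than $D$.

Call a subspace $\mathcal B\subseteq\mathbb V$ *admissible* if $\Pi\mathcal B=\operatorname{ran}\Pi$ for all $(\mathbf X,\Pi)\in\mathcal N$. Clearly $\mathbb V$ is admissible.

**Lemma 4.1.** *The span of $2D$ rank-one tensors with independent standard Gaussian factors is almost surely admissible.*

*Proof.* The unit vectors in the spaces $\operatorname{ran}\Pi$, $(\mathbf X,\Pi)\in\mathcal N$, form a semialgebraic set of dimension at most $2D-1$. The span fails to be admissible only if it is orthogonal to one of these vectors $\mathbf Z$. For fixed $\mathbf Z$, orthogonality to a rank-one tensor is a nontrivial polynomial equation in its factors. So the factors of $2D$ tensors orthogonal to $\mathbf Z$ form a set of codimension at least $2D$. The union of these sets over all $\mathbf Z$ has positive codimension. ∎

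**Proposition 4.2.** *If $\mathcal B$ is admissible, then $J_{\mathbf B}$ satisfies* (ND) *for almost every $\mathbf B\in\mathcal B$.*

*Proof.* For a smooth manifold $\mathcal N'\subseteq\mathcal N$ let
$$\mathcal Z(\mathcal N')=\{(\mathbf X,\Pi,\mathbf B)\in\mathcal N'\times\mathcal B:\ \Pi\mathbf B=\Pi\nabla J(\mathbf X)\}.$$
Locally these are $D$ equations of class $C^1$, and their derivative in $\mathbf B$ is surjective. So $\mathcal Z(\mathcal N')$ is a $C^1$ manifold of dimension $\dim\mathcal N'+\dim\mathcal B-D$.

Decompose $\mathcal N_0$ into finitely many smooth semialgebraic manifolds $\mathcal N'$. If (ND1) fails for $J_{\mathbf B}$, pass to a subsequence along which $\Pi(\mathbf X_k)$ converges. This shows that $\mathbf B$ lies in the projection to $\mathcal B$ of one of the sets $\mathcal Z(\mathcal N')$. These have dimension less than $\dim\mathcal B$, so their projections are null sets.

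For (ND2), let $\mathcal N'$ be the graph over $\mathcal T_{\mathbf r}$. The projection $\mathcal Z(\mathcal N')\to\mathcal B$ is a $C^1$ map between manifolds of equal dimension. By Sard's theorem almost every $\mathbf B$ is a regular value. The tangent space of $\mathcal Z(\mathcal N')$ consists of the pairs $(h,\dot{\mathbf B})$ with $Hh=\Pi\dot{\mathbf B}$, where $H$ is the Hessian of $J_{\mathbf B}|_{\mathcal T_{\mathbf r}}$. At a regular value the projection is injective on this space, which means $\ker H=0$. ∎

Combining this with Theorem 3.6 gives the main result.

**Theorem 4.3.** *Let $J$ be strongly convex and $C^2$, and let the relaxation parameters be chosen as in Section 3.1. Let $\mathcal B=\mathbb V$, or let $\mathcal B$ be any admissible subspace. For almost every $\mathbf B\in\mathcal B$, Algorithm 1 applied to $J_{\mathbf B}$ has the following properties.*

(i) *From every starting point in $\mathcal U$, it almost surely converges r-linearly to a critical point of TT rank $\mathbf r$.*

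(ii) *From almost every starting point, the limit is almost surely a strict local minimizer on $\mathcal T_{\le\mathbf r}$ at which* (MA) *holds.*

In particular, the theorem covers the approximation of almost every tensor, and every symmetric positive definite linear system with almost every right-hand side. No gap between singular values and no smallness of the residual is required. By Lemma 4.1, it also applies to any given $J$ after an arbitrarily small random perturbation $\mathbf B$ of canonical rank at most $2D$.

## 5. Other formats and eigenvalue problems

### 5.1. Tucker and hierarchical formats

**Corollary 5.1.** *Theorems 3.3, 3.6 and 4.3 hold for the Tucker and hierarchical Tucker formats. Here $d$ is the number of components, $D$ is the dimension of the fixed-rank manifold, and $\kappa$ is twice the sum of the ranks on the edges of the tree.*

*Proof.* The fixed-rank sets are embedded manifolds, onto which the parametrizations are submersions [9, 17]. The maps $P_{\mathbf U,v}$ are injective, and $\Pi_v$ is a tensor product with one projector for each edge at the vertex $v$. Define $\Delta$ by one pair of Gram determinants for each edge. Then Lemma 2.2 holds with the same proof.

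For Lemma 2.1, root the tree. For a vertex $v$ other than the root, consider the unfolding whose row indices are the modes in the subtree of $v$. Let $L_v$ consist of the tensors whose columns in this unfolding lie in the column space for $\mathbf X$. Put $T_v=S_v\cap L_v^\perp$, and $T_v=S_v$ at the root. Then $S_v\subseteq T_v+S_{\mathrm{parent}(v)}$, and $S_w\subseteq L_v$ for all $w$ outside the subtree of $v$. So the $T_v$ are orthogonal and span the tangent space. No other property of the format was used. ∎

### 5.2. One-site DMRG

Let $A$ be a symmetric operator on $\mathbb V$. We minimize $R(\mathbf X)=\langle\mathbf X,A\mathbf X\rangle$ on the manifold $\mathcal M$ of unit tensors in $\mathcal T_{\mathbf r}$. In (3.2), let $\hat{\mathbf X}$ be a minimizer of $R$ on the unit sphere of $S_i(\mathbf X)$. It is chosen as a Borel function of this subspace, and its sign is then adjusted so that $\langle\hat{\mathbf X},\mathbf X\rangle\ge0$. The tensor $\mathbf X^+$ is normalized after each step. We assume (3.1), with $\omega_+\le1$.

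**Theorem 5.2.** *For almost every symmetric $A$ and every start in $\mathcal M$, this iteration almost surely converges r-linearly to a critical point of $R$ in $\mathcal M$. For almost every start, the limit is almost surely a local minimizer with positive definite Hessian on $\mathcal M$.*

*Proof. The gradient estimate.* Measure a micro-step by $s=(R(\mathbf X)-R(\hat{\mathbf X}))^{1/2}$. The form $A-R(\hat{\mathbf X})$ is positive semidefinite on $S_i(\mathbf X)$, with $\hat{\mathbf X}$ in its kernel. Also
$$(1-\omega)^2+\omega^2\le\|(1-\omega)\mathbf X+\omega\hat{\mathbf X}\|^2\le1.$$
It follows that
$$R(\mathbf X)-R(\mathbf X^+)\ge\omega_-^2s^2,\qquad\|\Pi_i(A-R(\mathbf X))\mathbf X\|\le\|\Pi_i(A-R(\hat{\mathbf X}))\mathbf X\|\le\sqrt{2\|A\|}\,s.$$
These inequalities replace (3.3) and (3.4). In Lemma 3.2 use
$$\Psi(\mathbf U)=\Delta(\mathbf U)\Pi_i(\mathbf X)\big(\|\mathbf X\|^2A-\langle\mathbf X,A\mathbf X\rangle\big)\mathbf X,\qquad\mathbf X=\tau(\mathbf U),$$
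which has degree at most $\kappa+3$ in each component. Normalization can only increase $\|\Psi\|$ and $\Delta$. Hence (3.5) holds with other constants. As in Theorem 3.3, the Riemannian gradient almost surely tends to zero along a subsequence.

*Genericity.* For $(\mathbf X,\Pi)\in\mathcal N$ with $\|\mathbf X\|=1$, the linear map $A\mapsto\Pi(A-R(\mathbf X))\mathbf X$ is onto $\operatorname{ran}\Pi\cap\mathbf X^\perp$. This space has dimension $D-1=\dim\mathcal M$. The proof of Proposition 4.2 thus gives (ND) on $\mathcal M$ for almost every $A$.

For almost every $A$, moreover, $R(\mathbf X)$ is a simple eigenvalue of the compression of $A$ to $S_i(\mathbf X)$, for all $i$ and all critical points $\mathbf X$. Indeed, otherwise there is a unit eigenvector $\mathbf Z\in S_i(\mathbf X)\cap\mathbf X^\perp$ with this eigenvalue. With $\nu=\dim S_i$, the pairs $(\mathbf X,\mathbf Z)$ form a manifold of dimension $(D-1)+(\nu-2)$. Each pair imposes $D-1$ linear conditions on $A\mathbf X$ and $\nu-1$ further independent conditions on the compression of $A$ to $\mathbf X^\perp$. So the exceptional $A$ form a null set.

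*The local analysis.* We now have a cluster point $\mathbf X^*\in\mathcal M$ which is critical, with nonsingular Hessian. The simple eigenvalue $R(\mathbf X^*)$ is the lowest one on every $S_i(\mathbf X^*)$. If not, take the first position in the sweep at which this fails. The preceding micro-steps are continuous at $\mathbf X^*$ and fix it. So $s$ would be bounded below infinitely often, although $\sum s^2<\infty$.

Near $\mathbf X^*$ the map $\mathbf X\mapsto\hat{\mathbf X}$ is therefore smooth, and $s$ is comparable to $\|\hat{\mathbf X}-\mathbf X\|$. The Hessian is positive definite on $S_i\cap(\mathbf X^*)^\perp$. With these spaces in place of the $S_i$, the proofs of Lemma 3.4 and of the nullity of $W_n$ apply unchanged.

To pull back null sets, omit the normalization, which does not affect directions. For fixed other components a micro-step is then the map
$$\mathbf Z\mapsto(1-\omega)\mathbf Z+\omega\|\mathbf Z\|\operatorname{sign}\langle\mathbf Z,\hat{\mathbf X}\rangle\,\hat{\mathbf X}$$
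on $S_i$, with $\hat{\mathbf X}$ fixed. Off a hyperplane its Jacobian determinant is
$$(1-\omega)^{\nu-1}\big(1-\omega+\omega|\langle\mathbf Z,\hat{\mathbf X}\rangle|/\|\mathbf Z\|\big),$$
which is positive for $\omega<1$. So preimages of null sets are null, and we conclude as in Theorem 3.6. ∎

## 6. Conclusions and perspectives

For generic strongly convex problems, an arbitrarily small random relaxation turns the local theory of [15] into a global one. From almost every start, the iteration almost surely reaches a point at which the hypotheses of that theory hold. The same is true in the Tucker and hierarchical formats, and an analogous result holds for one-site DMRG with a generic matrix.

Several questions remain open. The starting points in Proposition 3.7 are special, and we have not decided whether the unrelaxed scheme avoids a loss of rank from almost every start. The limits are local minimizers, and nothing is claimed about their global quality. The constant in Theorem 3.3 is exponential in $m\kappa$, so we obtain no polynomial bound on the number of sweeps. Finally, Theorem 5.2 requires genericity among all symmetric matrices. It would be of interest to know whether genericity among local Hamiltonians suffices.

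## References

[1] P.-A. Absil, R. Mahony, R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, 2008. (General reference for Riemannian gradients and Hessians.)

[2] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Z. Chen, Y. Li, J. Lu, On the global convergence of randomized coordinate gradient descent for nonconvex optimization, SIAM J. Optim., 33 (2023), pp. 713–738.

[4] M. Espig, W. Hackbusch, A. Khachatryan, On the convergence of alternating least squares optimisation in tensor format representations, arXiv:1506.00062, 2015.

[5] M. Goresky, R. MacPherson, *Stratified Morse Theory*, Springer, Berlin, 1988.

[6] S. Holtz, T. Rohwedder, R. Schneider, The alternating linear scheme for tensor optimization in the tensor train format, SIAM J. Sci. Comput., 34 (2012), pp. A683–A713.

[7] S. Holtz, T. Rohwedder, R. Schneider, On manifolds of tensors of fixed TT-rank, Numer. Math., 120 (2012), pp. 701–731.

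[8] S. Hu, G. Li, Convergence rate analysis for the higher order power method in best rank one approximations of tensors, Numer. Math., 140 (2018), pp. 993–1031.

[9] O. Koch, C. Lubich, Dynamical tensor approximation, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2360–2375.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program., 176 (2019), pp. 311–337.

[11] E. Levin, J. Kileel, N. Boumal, Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy, Math. Program., 199 (2023), pp. 831–864.

[12] I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.

[13] I. V. Oseledets, M. V. Rakhuba, A. Uschmajew, Alternating least squares as moving subspace correction, SIAM J. Numer. Anal., 56 (2018), pp. 3459–3479.

[14] I. V. Oseledets, M. V. Rakhuba, A. Uschmajew, Local convergence of alternating low-rank optimization methods with overrelaxation, Numer. Linear Algebra Appl., 30 (2023), e2459.

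[15] T. Rohwedder, A. Uschmajew, Local convergence of alternating schemes for optimization of convex problems in the TT format, Preprint 112, DFG-SPP 1324, 2011; journal version in SIAM J. Numer. Anal., 51 (2013), pp. 1134–1162.

[16] A. Uschmajew, A new convergence proof for the higher-order power method and generalizations, Pac. J. Optim., 11 (2015), pp. 309–321.

[17] A. Uschmajew, B. Vandereycken, The geometry of algorithms using hierarchical tensors, Linear Algebra Appl., 439 (2013), pp. 133–166.

[18] L. Wang, M. T. Chu, On the global convergence of the alternating least squares method for rank-one approximation to generic tensors, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1058–1072.

[19] Y. Xu, W. Yin, A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion, SIAM J. Imaging Sci., 6 (2013), pp. 1758–1789.
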